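# Sampling Edge Covers and b-Matchings with Arbitrary Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capacitated b-edge cover of a graph gives every edge an integer multiplicity, up to its capacity, so that each vertex $v$ is covered at least $b_v$ times. In a b-matching, $v$ is covered at most $b_v$ times. We give a fully polynomial randomized approximation scheme and a polynomial-time approximate sampler for both, on every graph and with all numbers written in binary. More generally, the degree of each vertex may be confined to any interval that contains at least two integers. Special cases include 1-2-edge covers, integer flows, and cell-bounded contingency tables. Exactly prescribed degrees in non-bipartite graphs are not covered. The proof is based on a new canonical flow for integer-valued edges.

## 1 Introduction

An edge cover assigns a multiplicity, zero or one, to each edge of a graph so that every vertex has positive degree. We study the version in which the multiplicities and the degrees range over arbitrary intervals of integers. In bipartite graphs these objects include contingency tables, and in general graphs they include the integer points of the b-matching polytope.

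Bezáková and Rummler [1] proved that Glauber dynamics on edge covers mixes rapidly when all degrees are at most three. They proposed edge covers as a source of techniques for matchings and contingency tables. They also singled out 1-2-edge covers, in which every degree is one or two, as a problem close to perfect matchings. We show that their choice of two permitted degrees per vertex is enough for a general algorithm.

Much is now known for multiplicities zero and one. Jerrum and Sinclair [13] gave an fpras (fully polynomial randomized approximation scheme) for matchings, and Lin, Liu, and Lu [18] gave a deterministic scheme for edge covers. Huang, Lu, and Zhang [12], using McQuillan's windable functions [21], treated b-matchings with $b\le7$ and b-edge covers with $b\le2$. Chen and Gu [4] handled every $b$ in graphs of bounded degree, and Chen, Chen, and Zhang [2] removed the degree bound for simple graphs. Perfect matchings have an fpras by Jerrum, Sinclair, and Vigoda [14] in bipartite graphs, and by recent work of OpenAI [23] in all graphs.

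These results do not directly extend to larger multiplicities, because replacing an edge by $c$ parallel copies counts multiplicity $t$ with weight $\binom ct$. Geometric methods apply when the polytope is wide in every direction [8,16]. For the bipartite problem, an fpras with no assumption on the numbers was recently obtained by OpenAI [22]. We know of no such result for non-bipartite graphs, even for b-matchings without capacities.

The main obstacle is the construction of canonical paths. The usual argument pairs up the edges of the symmetric difference of two solutions at every vertex and switches the resulting trails [1,5,21]. With multiplicities, the number of pairings changes as the trails are switched, and the encoding argument loses a factor at every vertex. Another approach, used by Chen and Gu [4] and going back to Feder and Mihail [10], couples two distributions edge by edge while they differ by one unit of degree. For an integer-valued edge, odd cycles can force the two coupled values to differ by two, or in the wrong direction. The discrepancy then grows.

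Our construction fixes the value of an edge only when the monotone coupling changes it by zero or one. Otherwise it restricts the edge to a shorter interval, whose endpoints may be fractional, and leaves the value undetermined. The discrepancy never grows, and the encoding inequality holds with no loss. We use this flow twice: to prove rapid mixing for a relaxed problem, and to show that the relaxation can be tuned so that its violations are rare.

We state the result for matrices. Call an integer matrix **bidirected** if the absolute values in each column sum to at most 2, as they do in the incidence matrix of a graph. The theorem below covers every bidirected system $Ax\le b$, $l\le x\le u$, and so capacitated b-matchings and b-edge covers. It also covers cell-bounded contingency tables: allow each row sum to exceed its target by one and each column sum to fall short by one, and the equal totals force all sums to be exact. Integer flows are handled in the same way. We do not use [14,22,23]. The hypothesis $g_v<f_v$ is essential to our proof, and the theorem does not include perfect matchings of general graphs.

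**Theorem 1.** *Let $A\in\mathbb Z^{V\times E}$ be bidirected. Let $l,u\in\mathbb Z^E$ and $g,f\in\mathbb Z^V$ be given in binary, with $g_v<f_v$ for every $v\in V$. Let*
$$\Omega=\{x\in\mathbb Z^E:\ l\le x\le u,\ \ g\le Ax\le f\}.$$
*There is an fpras for $|\Omega|$. If $\Omega\neq\emptyset$, one can also sample within total variation distance $\varepsilon$ of the uniform distribution on $\Omega$, in time polynomial in the input length and $1/\varepsilon$.*

## 2 Preliminaries

**Problem definition.** An **fpras** for a quantity $Z$ returns, with probability at least $3/4$, a number between $(1-\varepsilon)Z$ and $(1+\varepsilon)Z$. Its running time is polynomial in the input length and $1/\varepsilon$, where $0<\varepsilon<1$.

We write $|x|$ for the $\ell_1$ norm and $1_v$ for a unit vector. A **box** is a product of integer intervals, and the **width** of a variable with interval $[l_e,u_e]$ is $u_e-l_e$. A **weighted system** consists of a bidirected matrix $H$, a box $X$, and positive weights $\lambda_e$. The weight of $x\in X$ is $\lambda^x=\prod_e\lambda_e^{x_e}$. For a function $\Phi\ge0$ we put
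$$Z_\Phi(b)=\sum_{x\in X,\ Hx=b}\Phi(x)\lambda^x,\qquad Z(b)=Z_1(b).$$
Column $e$ of $H$ is denoted by $H_e$.

**Markov chain Monte Carlo.** Let $P$ be a lazy irreducible Markov chain, reversible with respect to $\pi$. Its **Dirichlet form** is
$$\mathcal E(F)=\tfrac12\sum_{x,y}\pi(x)P(x,y)\,(F(x)-F(y))^2 .$$
Its **relaxation time** $t_{\rm rel}$ is the least constant with $\mathrm{Var}_\pi F\le t_{\rm rel}\,\mathcal E(F)$ for all $F$. After $t_{\rm rel}(\ln\pi_{\min}^{-1}+\ln\alpha^{-1})$ steps from any state, the chain is within total variation distance $\alpha$ of $\pi$.

**Two known algorithms.** We use the following results.

1. A linear function can be optimized over $\Omega$, or $\Omega$ found to be empty, in polynomial time. See [9] and [24, Chapter 36].
2. The volume of a convex body has an fpras [7]. The body is given by a weak membership oracle together with an inner and an outer ball. The time is polynomial in the dimension, the encoding length of the two balls, and $1/\varepsilon$.

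## 3 Results

Section 3.1 sums out the variables of large width and relaxes the constraints on the remaining ones. Sections 3.2 and 3.3 prove rapid mixing for the relaxation. Sections 3.4 and 3.5 recover $|\Omega|$ from it.

### 3.1 A Relaxation and Its Markov Chain

**Log-concavity in steps of two.** We begin with an inequality for all weighted systems. Its proof groups pairs of solutions by their sum, a device used by Leake and Mohammadi Yekta [17] for totally unimodular systems.

**Lemma 1.** *Consider a weighted system with a finite box. Fix $b$ and $e$, and let $N(t)$ be the weight of the solutions of $Hx=b$ with $x_e=t$.*

*(a) If $N(s),N(s')>0$, then $N(t)>0$ for every $t$ between $s$ and $s'$ with $t\equiv s\pmod 2$.*

*(b) $N(t-2)N(t+2)\le N(t)^2$ for every $t$.*

*Proof.* (a) Take solutions $x,x'$ with $x_e=s$ and $x'_e=s'$, and let $d=x'-x$. For each variable $i$, make $|d_i|$ copies of the column $\mathrm{sgn}(d_i)H_i$. View each copy as an edge with at most two labeled, signed ends, where an entry $\pm2$ gives two ends. Since $Hd=0$, the positive ends in each row can be paired with the negative ends. This links the copies into paths and cycles, each of which gives a vector in the kernel of $H$.

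Choose a pairing with the largest number of components. Suppose that a component contains three copies of $e$. Then $e$ has two ends, and a traversal of the component leaves two of these copies through the same end. Exchanging the partners of these two ends splits off a cycle, a contradiction.

Thus each component moves $x_e$ toward $s'$ by 0, 1, or 2. Adding any collection of components to $x$ gives a solution in the box. Every even number up to $|s'-s|$ is the total movement of some collection, and (a) follows.

(b) For an integer vector $\alpha$ with $H\alpha=2b$ and $\alpha_e=2t$, let $X_\alpha=X\cap(\alpha-X)$. Let $N_\alpha$ be the unweighted counts in the box $X_\alpha$. Grouping pairs of solutions by their sum gives
$$N(t)^2-N(t-2)N(t+2)=\sum_\alpha\lambda^\alpha\big(N_\alpha(t)-N_\alpha(t+2)\big).\tag{1}$$
The reflection $x\mapsto\alpha-x$ shows that $N_\alpha(t-2)=N_\alpha(t+2)$. So the unweighted case of (b) for $X_\alpha$ makes the corresponding term nonnegative, and it suffices to treat $\lambda=1$.

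We use induction on $|X|$. All terms with $X_\alpha\ne X$ are nonnegative, and at most one $\alpha$ has $X_\alpha=X$. If there is none, we are done. Otherwise put $P=N(t)$ and $Q=N(t+2)=N(t-2)$. Then (1) gives $P^2-Q^2\ge P-Q$, that is,
$$(P-Q)(P+Q-1)\ge0 .$$
If $Q\ge1$, then $P\ge1$ by (a). Hence $P\ge Q$ in all cases. $\square$

By truncation, the lemma also holds for unbounded boxes whenever the sums are finite.

**Small and large variables.** We may assume that $\Omega\ne\emptyset$ and that $A$ has no zero column. Introduce a **slack variable** with interval $[g_v,f_v]$ for each row. Then $\Omega$ is identified with the set of solutions of $Hx=0$ in a box, where $H=(A\mid -I)$ is bidirected. Let $H$ have $n$ rows and $m\ge n$ columns.

Replace each interval by the one between the minimum and the maximum of that variable over $\Omega$. There is one exception: if a slack variable is constant on $\Omega$, we give it two consecutive values from $[g_v,f_v]$, one of which is that constant. The set $\Omega$ is unchanged, and *every slack variable has width at least one*. From now on $[l_e,u_e]$ denote these intervals, and their endpoints have absolute value at most $2^B$. We also compute one solution $x^*\in\Omega$.

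Let $\delta=\varepsilon/20$, $L=\lceil100m^2/\delta\rceil$, and $q=1-1/L$. A variable is **large** if its width is at least a threshold $W\ge2$, chosen below, and **small** otherwise. Let $S$ and $\bar S$ be the sets of small and large variables. Let $X_S$ be the box of the small variables.

We soften the bounds on each large variable. Let $\xi,\xi'$ be independent with $\Pr[\xi=i]=\Pr[\xi'=i]=(1-q)q^i$ for $i\ge0$, and define
$$\varphi_e(t)=\Pr\big[\,l_e-L^2\le t-\xi+\xi'\le u_e+L^2\,\big],\qquad t\in\mathbb Z .$$
The law of $\xi-\xi'$ is proportional to $q^{|t|}$. Therefore $\varphi_e$ is positive and log-concave, and $\ln\varphi_e$ is $(2/L)$-Lipschitz. Moreover, $\varphi_e\ge1-2e^{-L}$ on $[l_e,u_e]$, and $\varphi_e\le e^{L-j/L}$ at distance $j$ from this interval. Define
$$U(c)=\sum_{y\in\mathbb Z^{\bar S},\ H_{\bar S}y=c}\ \prod_{e\in\bar S}\varphi_e(y_e),\qquad Z_0=\sum_{x\in X_S}U(-H_Sx).$$

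**Lemma 2.** *One can compute a threshold $W$, polynomial in $m$, $B$, and $1/\delta$, for which*
$$(1-\delta)|\Omega|\le Z_0\le(e^\delta+\delta)|\Omega| .$$

*Proof.* The lower bound follows from $2me^{-L}\le\delta$.

Let $N_j$ be the number of solutions after every large interval is extended by $j$ on both sides. Then $N_j\le(2^{B+3}j)^m$ for $j\ge1$. Since $j^m\le(2mL)^me^{j/2L}$, every $J\ge1$ satisfies
$$Z_0\le N_J+\sum_{j>J}N_je^{L-j/L}\le N_J+2L\,(2^{B+4}mL)^m\,e^{L-J/2L}.$$
Choose a polynomially large $J$ that makes the last term at most $\delta\le\delta|\Omega|$. Put
$$k=m\big(B+3+\lceil\log_2J\rceil\big),\qquad r=\lceil4mJ/\delta\rceil,\qquad W=2kr .$$

We pass from $N_0$ to $N_J$ in at most $2mJ$ steps, each of which moves one endpoint outward by one. Suppose that a step raises the upper endpoint of $e$ to $t$; lower endpoints are symmetric. Let $n_i$ be the number of solutions in the new box with $x_e=t-2i$. The step adds $n_0$ solutions, and we may assume $1\le n_0\le2^k$.

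Some element of $\Omega$ has $x_e=l_e\le t-W$. By Lemma 1, the sequence $n_0,\dots,n_{kr}$ is positive and log-concave. Hence
$$n_i\ge n_0^{\,1-i/(kr)}\ge n_0/2\qquad(1\le i\le r).$$
So the step multiplies the count by at most $1+2/r$. This gives $N_J\le e^{4mJ/r}N_0\le e^\delta|\Omega|$. $\square$

**Summing out the large variables.** Let $\mathcal L=H_{\bar S}\mathbb Z^{\bar S}$, so that $U(c)>0$ exactly when $c\in\mathcal L$. Form a graph on $V$ whose edges are the large columns with two nonzero entries. In each component $C$ choose a root $r_C$ and a spanning tree.

The tree path from $v\in C$ to the root gives a sign $\chi_v$ and an integer vector $p_v$ with $|p_v|<m$ and $Hp_v=1_v-\chi_v1_{r_C}$. The root has sign $+1$. Write $\chi_C(d)=\sum_{v\in C}\chi_vd_v$. For each large non-tree column $e$ supported in $C$, put
$$p_e=1_e-\sum_vH_{ve}\,p_v,\qquad\gamma_e=\chi_C(H_e)\in\{0,\pm1,\pm2\}.$$
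Then $|p_e|\le3m$ and $Hp_e=\gamma_e1_{r_C}$.

Let $\gamma_C\in\{0,1,2\}$ be the greatest common divisor of these numbers $\gamma_e$, with $\gamma_C=0$ if there are none. If $\gamma_C\neq0$, choose a column $e_C$ among them with $|\gamma_{e_C}|=\gamma_C$. It follows that
$$\mathcal L=\{d\in\mathbb Z^V:\ \chi_C(d)\in\gamma_C\mathbb Z\text{ for all }C\}.$$
A component that contains a large slack variable has $\gamma_C=1$.

**Lemma 3.** *(a) If $d\in\mathcal L$ and $|d|\le5$, then $U(c+d)\le2U(c)$ for all $c$.*

*(b) There is a function $\tilde U$ on $\mathcal L$ with $e^{-\delta}U\le\tilde U\le e^\delta U$ and the following property. When $|c+H_Sx^*_S|$ is polynomially bounded, $|\ln\tilde U(c)|$ is polynomially bounded and $\tilde U(c)$ has an fpras.*

*Proof.* (a) Every $d\in\mathcal L$ is the image of the integer vector
$$\sum_vd_vp_v+\sum_{C:\ \gamma_C\ne0}\frac{\chi_C(d)}{\gamma_{e_C}}\,p_{e_C},$$
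which has norm at most $4m|d|$. Translation by this vector changes each term of $U$ by a factor of at most $e^{8m|d|/L}$. For $|d|\le5$ this factor is at most 2.

(b) The integer kernel of $H_{\bar S}$ has a basis indexed by the large non-tree columns other than the $e_C$. The basis vector of $e$ is $p_e$ if $\gamma_C=0$, and $p_e-(\gamma_e/\gamma_{e_C})p_{e_C}$ otherwise. Each has norm at most $9m$. Let $\mathsf B$ be the matrix of these $k\le m$ vectors. By the construction in (a), we can compute a solution $y^c$ of $H_{\bar S}y=c$ within distance $4m|c+H_Sx_S^*|$ of $x^*_{\bar S}$.

Extend each $\ln\varphi_e$ to $\mathbb R$ by linear interpolation, and define
$$\psi(y)=-\sum_{e\in\bar S}\ln\varphi_e\big((y^c+\mathsf By)_e\big),\qquad\tilde U(c)=\int_{\mathbb R^k}e^{-\psi(y)}\,dy .$$
The function $\psi$ is convex and nonnegative, and $U(c)=\sum_{y\in\mathbb Z^k}e^{-\psi(y)}$. On a unit cube, $\psi$ varies by at most $18m^2/L\le\delta$. This proves the comparison with $U$.

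There is a polynomially bounded $P\ge1$ such that $\psi\le P$ on $[0,1]^k$ and $\int e^{-\psi/2}\le e^P$. The second bound holds because each coordinate of $y$ is, up to translation, the argument of its own factor $\varphi_e$, which has exponential tails. In particular, $e^{-P}\le\tilde U(c)\le e^P$.

Given an accuracy $\alpha\in(0,1)$, put $P'=4P+2\ln(1/\alpha)$ and $k'=\lceil P'^2/\alpha\rceil$. The region $\psi>P'$ contributes at most $\alpha\tilde U(c)$ to the integral. We have $(1-\psi/k')_+^{k'}\le e^{-\psi}$ everywhere, and $(1-\psi/k')^{k'}\ge e^{-\psi-\alpha}$ where $\psi\le P'$. So the volume of the convex body
$$\{(y,y')\in\mathbb R^{k+k'}:\ 0\le y'_i\le1-\psi(y)/k'\text{ for all }i\}$$
lies between $(1-2\alpha)\tilde U(c)$ and $\tilde U(c)$.

This body contains $[0,1/2]^{k+k'}$, and its diameter has polynomially many bits. Each $\varphi_e$ is an explicit sum of geometric series, so weak membership can be decided in polynomial time. The volume algorithm now applies. $\square$

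**The chain.** For $x\in X_S$, define the **violation** $\beta_C(x)$ to be $\chi_C(H_Sx)$ if $\gamma_C=0$. Otherwise let it be the residue of $\chi_C(H_Sx)$ in $\{0,\dots,\gamma_C-1\}$. Then
$$c(x)=\sum_C\beta_C(x)1_{r_C}-H_Sx$$
lies in $\mathcal L$. Since $\beta(x^*_S)=0$, we have
$$\sum_{C:\ \gamma_C=0}|\beta_C(x)|\le R:=2mW.\tag{2}$$

Let $0<\zeta<1$ be a penalty. Let $\theta$ be a real vector indexed by the components, with $\theta_C=0$ unless $\gamma_C=0$. Define a strictly positive distribution on $X_S$ by
$$\pi_\theta(x)\ \propto\ e^{\theta\cdot\beta(x)}\,\zeta^{|\beta(x)|}\,U(c(x)).\tag{3}$$
For all $\theta$ and $\zeta$, the states with $\beta=0$ have total unnormalized weight $Z_0$.

From a state $x$ the Markov chain moves as follows.

1. With probability $1/2$, stay at $x$.
2. Otherwise choose $e\in S$ and $\sigma\in\{-1,1\}$ uniformly, and let $x'=x+\sigma1_e$.
3. If $x'\in X_S$, move to $x'$ with probability $\min\{1,\pi_\theta(x')/\pi_\theta(x)\}$.
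4. In all other cases, stay at $x$.

### 3.2 Canonical Flow for a Weighted System

**Windows.** For a real interval $I$ and $t\in\mathbb Z$, let $\omega_I(t)$ be the length of $I\cap[t,t+1)$. A **window** is a nonnegative multiple of a function $\prod_e\omega_{I_e}(x_e)$. The indicator of a finite box is a window, and the support of a nonzero window is a box.

The windows of total sum one supported in a given finite box form a compact set. Indeed, when the length of $I$ tends to zero, any limit of the normalized $\omega_I$ is supported on two consecutive integers. Every nonnegative function with such a support is a multiple of some $\omega_J$.

Let $Y$ be a finite box, let $w,w'$ be nonnegative functions on $Y$, and let $s(x)=\sum_es_ex_e$. We use the following terms for a pair $(a,a')$ of windows supported in $Y$. Below, $\psi$ is a window and $\kappa,\kappa'\ge0$.

- The pair is **balanced** if $\langle a,w\rangle=\langle a',w'\rangle$. The common value is its **mass**.
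- It is **resting** if $a=\kappa\psi$ and $a'=\kappa'\psi$.
- It is **moving along $e$** if $s_e\ne0$, $a=\kappa\psi$, and $a'(x)=\kappa'\psi(x-\mathrm{sgn}(s_e)1_e)$.

The next lemma replaces the pairing of edges at a vertex. Its use of extreme points is in the spirit of the localization lemma [20,11].

**Lemma 4.** *Suppose that $s(x)<s(x')$ whenever $w(x)w'(x')>0$. Let $(a,a')$ be a balanced resting pair of positive mass. Then there are finitely many balanced moving pairs $(a_i,a_i')$ of positive mass such that*
$$\sum_ia_i\le a,\qquad\sum_ia_i'\le a',$$
*and their masses add up to the mass of $(a,a')$.*

*Proof.* First let $w,w'$ be arbitrary strictly positive functions, with no assumption on $s$. We claim that every balanced resting pair is a sum of at most $2|Y|+1$ balanced pairs, each of which is either moving, or resting with
$$\langle a_i',sw'\rangle\le\langle a_i,sw\rangle.\tag{4}$$

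Let $\mathcal P$ be the set of balanced pairs, resting or moving, whose entries sum to one. It is a compact subset of $\mathbb R^{2|Y|}$. By the theorems of Minkowski and Carathéodory, each of its points is a convex combination of at most $2|Y|+1$ extreme points of its convex hull. These extreme points lie in $\mathcal P$. So it suffices to show that a resting pair $(a,a')\in\mathcal P$ that violates (4) is not extreme.

For such a pair, some $e$ satisfies $s_e\langle a',x_ew'\rangle>s_e\langle a,x_ew\rangle$. After reflecting this coordinate if necessary, we have $s_e>0$. Write $a=\kappa\,\omega_I\psi$ and $a'=\kappa'\omega_I\psi$, where $\omega_I$ is the factor of $x_e$ and $\psi$ is the product of the other factors. The set functions
$$J\mapsto\langle\kappa\,\omega_J\psi,w\rangle,\qquad J\mapsto\langle\kappa'\omega_J\psi,w'\rangle$$
are measures on $I$ with positive, piecewise constant densities and the same total mass $\mu$. Let $Q,Q'$ be their quantile functions on $[0,\mu]$. These are continuous, strictly increasing, and piecewise linear, and they agree at $0$ and at $\mu$. Every interval $P\subseteq[0,\mu]$ gives a balanced pair
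$$\big(\kappa\,\omega_{Q(P)}\psi,\ \kappa'\omega_{Q'(P)}\psi\big).$$

Up to finitely many points, partition $[0,\mu]$ into finitely many intervals of three kinds.

- Case 1: $P$ is a component of $\{Q'<Q\}$. Then $Q'=Q$ at both endpoints. So $Q'(P)=Q(P)$, and the pair is resting.
- Case 2: $P$ is a component of $\{Q'>Q+1\}$. Then $Q'=Q+1$ at both endpoints. So $Q'(P)=Q(P)+1$, and the pair is moving along $e$.
- Case 3: $Q\le Q'\le Q+1$ on $P$, and both $\lfloor Q\rfloor$ and $\lfloor Q'\rfloor$ are constant on $P$. Then each of the two windows fixes $x_e$, and $\lfloor Q'\rfloor-\lfloor Q\rfloor$ is 0 or 1. The pair is resting or moving accordingly.

These pairs add up to $(a,a')$. By the choice of $e$ we have $\int\lfloor Q'\rfloor>\int\lfloor Q\rfloor$, so at least one of them is moving. The two members of that pair have different supports, so it is not a multiple of $(a,a')$. Hence $(a,a')$ is not extreme, and the claim is proved.

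Now take $w,w'$ as in the lemma. Apply the claim to $w+\eta$ and $w'+\eta$, after rescaling $a'$ to restore the balance. The scaling factor tends to one as $\eta\downarrow0$. Along a subsequence, the number and the types of the pairs are constant and the pairs converge. The limit pairs are balanced for $w,w'$ and add up to $(a,a')$.

A resting limit pair satisfies (4). By the hypothesis on $s$, its mass must be zero. Discarding all pairs of mass zero completes the proof. $\square$

**Definition of the canonical flow.** Consider a weighted system with a finite box $X$, and right-hand sides $b,b'$ with $Z(b),Z(b')>0$. We will construct a random path $z_0,\dots,z_T$ from a solution of $Hx=b$ to a solution of $Hx=b'$. At time $t$ its **discrepancy** and its **encoding** are
$$D=b'-Hz_t,\qquad z_t^*=z_0+z_T-z_t .$$
The encoding is the integer analog of the usual encoding by a symmetric difference.

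The discrepancy is determined by the steps $z_1-z_0,\dots,z_t-z_{t-1}$. A **rule** looks at these steps and, if $D\ne0$, selects a row $v$ with $D_v\ne0$. A **stopping time** also refers only to the steps taken so far, and it may be infinite.

**Lemma 5.** *For every rule there is a random path with the following properties.*

*(a) The points $z_0$ and $z_T$ are distributed proportionally to $\lambda^x$ on the solutions of $Hx=b$ and $Hx=b'$, respectively. The path ends when $D$ first becomes zero.*

*(b) Each step adds $\mathrm{sgn}(D_vH_{ve})1_e$, where $v$ is the selected row and $H_{ve}\neq0$. The number of steps on a variable is at most its width.*

*(c) All $z_t$ and $z_t^*$ lie in $X$. For every stopping time $\tau$, every $c\in\mathbb Z^V$, and all functions $\Phi,\Phi^*\ge0$,*
$$\mathbf E\Big[\mathbf 1\{\tau<\infty,\ Hz_\tau=c\}\sqrt{\Phi(z_\tau)\Phi^*(z_\tau^*)}\,\Big]\le\sqrt{\frac{Z_\Phi(c)\,Z_{\Phi^*}(b+b'-c)}{Z(b)\,Z(b')}}.\tag{5}$$

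*Proof.* Let $w(x)=\lambda^x\mathbf 1\{Hx=b\}$ and $w'(x)=\lambda^x\mathbf 1\{Hx=b'\}$. We build a rooted tree. Each node carries a displacement $\Delta$ and two windows $a,a'$ supported in $X$, such that
$$a'(x)=\rho\,a(x-\Delta)\ \text{ for some }\rho>0,\qquad\langle a,w\rangle=\langle a',w'\rangle>0 .$$
The root has $\Delta=0$, $a=\mathbf 1_X/Z(b)$, and $a'=\mathbf 1_X/Z(b')$.

A node is a leaf if $D=b'-b-H\Delta$ is zero. Otherwise let $v$ be the selected row and put $s(x)=\mathrm{sgn}(D_v)(Hx)_v$. If $w(x)w'(x'+\Delta)>0$, then $s(x')-s(x)=|D_v|>0$. So Lemma 4 applies on the support of $a$, with the functions $w,\ w'(\cdot+\Delta)$ and the resting pair $(a,\ a'(\cdot+\Delta))$.

Each resulting pair, with its second member translated back, becomes a child. If the pair moves along $e$, the child has displacement $\Delta+\mathrm{sgn}(D_vH_{ve})1_e$. Its first window and a unit translate of that window both lie in the support of $a$. So the width of the support in direction $e$ drops by at least one. Hence the tree is finite, and its branches satisfy (b).

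The windows of the children add up to at most those of the parent, and no mass is lost. Therefore the functions $aw$ of the children add up exactly to that of the parent, and the same holds for $a'w'$. At a leaf, $a'w'$ is the translate of $aw$ by $\Delta$, because the two are proportional and have equal sums.

Choose a leaf and a point $z_0=x$ with probability $a(x)w(x)$. Obtain $z_t$ by adding to $z_0$ the displacement of the ancestor of that leaf at depth $t$. For any node, let $\mathcal N$ be the event that the chosen branch passes through it. Then
$$\Pr[\mathcal N,\ z_0=x]=a(x)w(x),\qquad\Pr[\mathcal N,\ z_T=x]=a'(x)w'(x).$$
At the root this gives (a). On the event $\mathcal N$, the point $z_t=z_0+\Delta$ lies in the support of $a'$, and $z_t^*=z_T-\Delta$ lies in the support of $a$. So both lie in $X$.

Now take a node with $b+H\Delta=c$, and put $c^*=b+b'-c$. A change of variables gives
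$$\mathbf E[\mathbf 1_{\mathcal N}\Phi(z_t)]=\rho^{-1}\lambda^{-\Delta}Z_{a'\Phi}(c),\qquad\mathbf E[\mathbf 1_{\mathcal N}\Phi^*(z_t^*)]=\rho\,\lambda^{\Delta}Z_{a\Phi^*}(c^*).$$
By the Cauchy–Schwarz inequality, a node at which $\tau$ stops contributes at most $\sqrt{Z_{a'\Phi}(c)Z_{a\Phi^*}(c^*)}$ to the left side of (5).

No stopping node is an ancestor of another. Over these nodes we therefore have $\sum a\le1/Z(b)$ and $\sum a'\le1/Z(b')$ at every point of $X$, whether or not it is a solution. A second application of Cauchy–Schwarz gives (5). $\square$

Since $H$ is bidirected, the steps in (b) never increase $|D|$.

### 3.3 Analyzing the Congestion

**Hidden variables.** We express $\pi_\theta$ as a marginal of a weighted system. The function $\theta\cdot\beta(x)$ is linear in $x$, so $e^{\theta\cdot\beta(x)}=\lambda^x$ for suitable weights on the small variables. We add the following **hidden** variables.

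- For each large $e$, three variables with columns $H_e,H_e,-H_e$ and weights $1,q,q$. Their intervals are $[l_e-L^2,u_e+L^2]$, $[0,\infty)$, and $[0,\infty)$. Together they contribute $tH_e$ with weight proportional to $\varphi_e(t)$.
- For each $C$ with $\gamma_C=0$, two variables with columns $-1_{r_C}$ and $1_{r_C}$, intervals $[0,\infty)$, and weights $\zeta$. Together they contribute $-t1_{r_C}$ with weight proportional to $\zeta^{|t|}$.
- For each $C$ with $\gamma_C=2$, one variable with column $-1_{r_C}$, interval $\{0,1\}$, and weight $\zeta$.

Variables of the last two kinds are called **violation variables**.

Let $M(d)$ be the total weight of the hidden assignments that contribute $d\in\mathbb Z^V$. Up to a constant factor,
$$M(d)=\zeta^{|\beta|}\,U\Big(d+\sum_C\beta_C1_{r_C}\Big),$$
where $\beta$ is the unique vector of violations that puts the argument in $\mathcal L$. Thus $\pi_\theta(x)\propto\lambda^xM(-H_Sx)$.

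Changing $d$ by a unit vector changes $\beta$ by at most a unit vector. By Lemma 3(a),
$$0<M(d\pm1_v)\le\Lambda M(d),\qquad\text{where }\Lambda=2/\zeta.\tag{6}$$

**Bounding the relaxation time.** We apply the flow between conditional distributions and combine the bounds by the law of total variance. A combination of this kind was used for matchings in [3].

**Lemma 6.** *For every $\theta$, the chain has relaxation time $O(m^8W^4\Lambda^8)$. The same bound holds after any set of small variables is fixed.*

*Proof.* For a function $F$ on the state space, let $\Gamma(x)$ be the sum of $(F(x)-F(x'))^2$ over the neighbors $x'$ of $x$ with $\pi_\theta(x')\ge\pi_\theta(x)$. Then $\mathbf E\,\Gamma\le8m\,\mathcal E(F)$, and any two neighbors satisfy
$$|F(x)-F(x')|\le\sqrt{\Gamma(x)}+\sqrt{\Gamma(x')}.\tag{7}$$

Order the small variables. Choose $e\in S$ and fix the values of its predecessors. Let $p(t)$ be the conditional probability of $x_e=t$, and let $\mathbf E_t$ be the expectation conditioned also on $x_e=t$.

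Remove $e$ and all fixed variables from the weighted system. The value $x_e=t$ leaves a right-hand side $b_t$, where $b_{t+1}=b_t-H_e$. If $\Phi\ge0$ depends only on the small variables, then (6) gives
$$Z_\Phi(c+d)\le\Lambda^{|d|}Z_\Phi(c).\tag{8}$$

*Adjacent values.* Truncate the unbounded intervals at a large value, and apply Lemma 5 to $b_t$ and $b_{t+1}$ with any rule. Throughout the path $|D|\le2$, so $D$ takes at most $9m^2$ values.

Let $\tau_0=0$, and let $\tau_j$ be the time just after the $j$-th step on a small variable. Only indices $j<mW$ can occur. Write $(z,t)$ for the state whose remaining small variables are those of $z$ and which has $x_e=t$. Then
$$(z_0,t),\ (z_{\tau_0},t+1),\ (z_{\tau_1},t+1),\ \dots$$
is a path of the chain that ends at $(z_T,t+1)$.

Sum (7) along this path. Apply (5) at each $\tau_j$, with $\Phi=\Gamma(\cdot,t+1)$ and $\Phi^*=1$. This gives
$$|\mathbf E_tF-\mathbf E_{t+1}F|\le\sqrt{\mathbf E_t\Gamma}+2mW\sum_{|D|\le2}\sqrt{\frac{Z_\Phi(b_{t+1}-D)\,Z(b_t+D)}{Z(b_{t+1})\,Z(b_t)}} .$$
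All terms converge when the truncation is removed. By (8),
$$|\mathbf E_tF-\mathbf E_{t+1}F|\le\sqrt{\mathbf E_t\Gamma}+18m^3W\Lambda^2\sqrt{\mathbf E_{t+1}\Gamma}.\tag{9}$$

*Arbitrary values.* The sequence $Z(b_t)$ is defined and positive for all integers $t$. Its even terms are log-concave by Lemma 1, and by (8) consecutive terms differ by a factor of at most $\Lambda^2$. So $p(t)\propto\lambda_e^tZ(b_t)$ is within a factor $\Lambda^2$ of a log-concave sequence. Consequently,
$$\min\{p(s),p(s')\}\le\Lambda^4p(t)\qquad(s\le t\le s').$$

Put $C_0=19m^3W\Lambda^2$. Summing (9) and applying Cauchy–Schwarz, we obtain
$$\begin{aligned}\sum_{s<s'}p(s)p(s')(\mathbf E_sF-\mathbf E_{s'}F)^2&\le C_0^2W\sum_{s<s'}p(s)p(s')\sum_{t=s}^{s'}\mathbf E_t\Gamma\\&\le C_0^2W^2\Lambda^4\sum_tp(t)\,\mathbf E_t\Gamma .\end{aligned}$$
The last step uses $p(s)p(s')\le\Lambda^4p(t)(p(s)+p(s'))$.

The left side is the variance of $\mathbf E_tF$ for $t\sim p$. Average over the predecessors of $e$ and sum over $e$. The law of total variance gives
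$$\mathrm{Var}\,F\le mC_0^2W^2\Lambda^4\,\mathbf E\,\Gamma=O(m^8W^4\Lambda^8)\,\mathcal E(F).$$
If some variables are fixed in advance, we place them first in the order and argue in the same way. $\square$

### 3.4 Controlling the Violations

Lemma 6 lets us take $\zeta$ to be any inverse polynomial. We must show that such a penalty is strong enough. This is the only part of the proof that uses the two values available to each slack variable. It is a counting counterpart of the fact that odd components play no role in Lovász's $(g,f)$-factor theorem when $g<f$ [19].

Fix a component $C$ with $\gamma_C=0$ and root $r$. In the weighted system of Section 3.3, give all small variables weight one. Account for $\theta$ instead by giving the two violation variables of each $C'$ with $\gamma_{C'}=0$ the weights $\zeta e^{\theta_{C'}}$ and $\zeta e^{-\theta_{C'}}$. All sums remain finite, since the difference of these two variables is bounded and $\zeta^2<1$.

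Now delete the violation variables of $C$. Call the resulting matrix $\hat H$, and put $Y(t)=Z(t1_r)$. Then
$$\pi_\theta(\beta_C=t)\ \propto\ Y(t)\,e^{\theta_Ct}\,\zeta^{|t|}.\tag{10}$$

**Lemma 7.** *Let $K=(162m^4W)^2$. For all $t$, $\theta$, and $\zeta$,*
$$Y(t-1)\,Y(t+1)\le K\,Y(t)^2 .$$

*Proof.* For $h\in\mathbb Z^V$ with $|h|\le1$, call $x\in X_S$ **$h$-repairable** if some $\tilde x\in X_S$ satisfies
$$|\tilde x-x|\le2\qquad\text{and}\qquad h+H_S(\tilde x-x)\in\mathcal L .$$
Let $\Phi_h$ be the indicator that the small variables are $h$-repairable.

Replace $x$ by $\tilde x$ and the right-hand side $t1_r+h$ by $t1_r$, keeping the violation variables fixed. This shifts the argument of $U$ by a vector of $\mathcal L$ of norm at most 5. Each $\tilde x$ arises from at most $9m^2$ points $x$. So Lemma 3(a) gives
$$Z_{\Phi_h}(t1_r+h)\le18m^2\,Y(t).\tag{11}$$

Assume that $Y(t-1)Y(t+1)>0$. Truncate the unbounded intervals at a large value, and apply Lemma 5 to $b=(t-1)1_r$ and $b'=(t+1)1_r$. Put $h_j=\hat Hz_j-t1_r$. Then
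$$h_0=-1_r,\qquad h_T=1_r,\qquad\hat Hz_j^*=t1_r-h_j .$$

We use the following rule. Until $h_j$ first vanishes, select the row $v$ with $h_j=\pm1_v$. Afterwards select any permitted row. This is well defined. Indeed, $D=1_r-h_j$, so before the path ends $D_v$ is nonzero and has the sign opposite to that of $h_j$ at $v$. The next step therefore gives $|h_{j+1}|\le1$.

Consider the stopping times $\tau_0=0,\tau_1,\dots,\tau_{mW}$ given by the steps on small variables, together with the first time at which $h_j=0$. We claim that one of these times $j$ always satisfies
$$|h_j|\le1\qquad\text{and}\qquad\Phi_{h_j}(z_j)=\Phi_{-h_j}(z_j^*)=1.\tag{12}$$

If some $h_j$ vanishes, this is immediate. Otherwise no step uses a column of norm one, because such a step would make $h_j$ zero. So the slack variables have the same values in all the points $z_j$ and $z_j^*$.

Let $\mathcal R$ be the set of vectors $h$ that lie in $\mathcal L$, or that can be brought into $\mathcal L$ by changing one small slack variable by one within its interval. The set $\mathcal R$ is a union of cosets of $\mathcal L$. For every $v$, at least one of $1_v$ and $-1_v$ lies in $\mathcal R$. Indeed, if the slack variable of $v$ is large, then $1_v\in\mathcal L$. If it is small, it can move in at least one direction.

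Let $\tau_0,\dots,\tau_k$ be the finite times among the $\tau_i$, and define
$$I_+=\{i:\ h_{\tau_i}\in\mathcal R\},\qquad I_-=\{i:\ -h_{\tau_i}\in\mathcal R\}.$$
These two sets cover $\{0,\dots,k\}$. No violation variable is used, so the coset of $h_j$ changes only at steps on small variables. In particular, $h_{\tau_k}\equiv1_r=-h_{\tau_0}$ modulo $\mathcal L$, and hence both sets are nonempty. So there is an $i\in\{0,\dots,k\}$ such that $\{i-1,i\}$ meets both.

At time $\tau_i$, each of $z_{\tau_i}$ and $z_{\tau_i}^*$ can be repaired as follows: undo the last step if necessary, and then change at most one slack variable. Undoing the step stays within the box by Lemma 5(c). This proves (12).

There are at most $3mW$ stopping times and at most $3m$ values of $h$. Take a union bound in (12), estimate each term by (5) and (11), and remove the truncation. We obtain
$$1\le3mW\cdot3m\cdot\frac{18m^2\,Y(t)}{\sqrt{Y(t-1)Y(t+1)}},$$
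which is the required inequality. $\square$

**Lemma 8.** *The following bounds hold for every $\theta$.*

*(a) If $\gamma_C=0$, then $\min\{\pi_\theta(\beta_C<0),\ \pi_\theta(\beta_C>0)\}\le K\zeta$.*

*(b) If $\gamma_C\ne0$, then $\pi_\theta(\beta_C\ne0)\le4\zeta$.*

*Proof.* (a) Lemma 1 applies to $Y$, by regarding $t$ as a variable with column $-1_r$.

We first check that the support of $Y$ is an interval. Take two points of the support. If their distance is odd, every point between them is at even distance from one of them, and Lemma 1(a) applies. If their distance is even, Lemma 1(a) gives every second point between them, and Lemma 7 gives the rest.

On this interval put $d_t=\ln(Y(t+1)/Y(t))$, and let $k=\ln K$. Lemmas 7 and 1(b) say that
$$d_t\le d_{t-1}+k,\qquad d_t+d_{t+1}\le d_{t-2}+d_{t-1}.$$
For $j>i$, choose $i'\in\{i,i+1\}$ with the same parity as $j-1$. Then
$$2d_j\le d_{j-1}+d_j+k\le d_{i'}+d_{i'+1}+k\le2d_i+4k .$$
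Hence $Y(s)Y(s')\le K^2\,Y(s+1)Y(s'-1)$ whenever $s<0<s'$.

By (10), the probabilities $p(t)=\pi_\theta(\beta_C=t)$ satisfy
$$p(s)p(s')\le K^2\zeta^2\,p(s+1)p(s'-1)\qquad(s<0<s').$$
Summing over all such $s,s'$ gives $\pi_\theta(\beta_C<0)\,\pi_\theta(\beta_C>0)\le K^2\zeta^2$.

(b) If $\gamma_C=1$, then $\beta_C$ is always zero. If $\gamma_C=2$, the slack variable of $r_C$ is small. In a state with $\beta_C=1$, change this variable by one within its interval. The new state has $\beta_C=0$, and its other violations are unchanged. By Lemma 3(a), the weight is multiplied by at least $1/(2\zeta)$. The map is at most two-to-one, and the bound follows. $\square$

### 3.5 The Algorithm

Set $\zeta=1/(20nRK)$, with $R$ as in (2). Neither $R$ nor $K$ depends on $\zeta$, so $\Lambda$ is polynomially bounded. Let $\tilde\pi_\theta$ be the distribution (3) with $\tilde U$ in place of $U$, and let $\tilde Z(\theta)$ be its normalizing constant. Every randomized estimate below is repeated often enough to make the total failure probability at most $1/4$.

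**Sampling the relaxation.** The distributions $\tilde\pi_\theta$ and $\pi_\theta$ agree up to a factor $e^{2\delta}$. So Lemma 6 also holds, up to a constant factor, for the chain defined by $\tilde\pi_\theta$.

For every $x\in X_S$, the norm $|c(x)+H_Sx_S^*|$ is polynomially bounded, so Lemma 3(b) applies. If $\theta$ is polynomially bounded, then so is $\ln(1/\min\tilde\pi_\theta)$, and the chain mixes in polynomial time.

We simulate each transition by estimating two values of $\tilde U$. Taking the relative error and the failure probability much smaller than the reciprocal of the number of transitions gives any inverse polynomial accuracy in total variation. The same procedure works with some variables fixed.

**Choosing $\theta$.** We run gradient descent on $\Psi(\theta)=\ln\tilde Z(\theta)$, over the coordinates with $\gamma_C=0$. The gradient is the mean of the corresponding violations under $\tilde\pi_\theta$. The Hessian is their covariance matrix, which has norm at most $R^2$ by (2).

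Let $\eta=1/(10n)$ and start at $\theta=0$. Use samples to compute a vector $G$ with $\|G-\nabla\Psi(\theta)\|_2\le\eta/4$. If $\|G\|_2\le\eta$, stop. Otherwise replace $\theta$ by $\theta-G/R^2$ and repeat. Each update decreases $\Psi$ by at least
$$\frac{\langle\nabla\Psi,G\rangle-\|G\|_2^2/2}{R^2}\ge\frac{\eta^2}{4R^2}.$$
The value $\Psi(0)$ is polynomially bounded, and $\Psi\ge\ln(e^{-\delta}Z_0)\ge-1$ everywhere. So there are polynomially many updates, and $\theta$ stays polynomially bounded.

At the final $\theta$, consider a component with $\gamma_C=0$. Taking expectations under $\tilde\pi_\theta$ and using Lemma 8(a), we have
$$\tilde\pi_\theta(\beta_C\ne0)\le\mathbf E|\beta_C|=|\mathbf E\beta_C|+2\min\{\mathbf E\beta_C^+,\mathbf E\beta_C^-\}\le2\eta+2e^{2\delta}RK\zeta\le\frac1{2n}.$$
Lemma 8(b) gives the same final bound for the other components. Hence $\tilde\pi_\theta(\beta=0)\ge1/2$.

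**Counting and sampling.** Fix the small variables one at a time, each to the value that occurs most often in samples from the current conditional distribution. With high probability, each chosen value has conditional probability at least $1/(2W)$. Estimating these probabilities and multiplying them gives an estimate of $\tilde\pi_\theta(x)$ for the resulting state $x$. Together with an estimate of the weight of $x$, this yields $\tilde Z(\theta)$ within a factor $e^{\pm\delta}$.

We also estimate $\tilde\pi_\theta(\beta=0)$ within a factor $e^{\pm\delta}$, and output the product of the two estimates. By Lemma 3(b), the quantity $\tilde Z(\theta)\,\tilde\pi_\theta(\beta=0)$ is within a factor $e^{\pm\delta}$ of $Z_0$. By Lemma 2 and $\delta=\varepsilon/20$, the output lies between $(1-\varepsilon)|\Omega|$ and $(1+\varepsilon)|\Omega|$.

Finally, the instances of Theorem 1 are closed under halving an interval $[l_e,u_e]$ of the original input. As in [15], we sample by repeatedly halving an interval and choosing a half with probability proportional to its estimated number of solutions. Empty halves are recognized exactly, and polynomially many halvings determine a solution. Estimates with sufficiently small inverse polynomial error and failure probability give total variation distance at most $\varepsilon$. This proves Theorem 1. $\square$
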